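# The price of convexity on the contextual stochastic block model: $k$ weight vectors are worth $k$ rounds of message passing

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph convolutional networks (GCNs) trained by convex risk minimization have been found to stay below the Bayes-optimal accuracy on the contextual stochastic block model (CSBM). We compute the best accuracy that such training can reach. We consider networks with a fixed number $k$ of weight vectors, trained with weight decay on a loss that is convex in the projected features. The loss and the read-out may depend arbitrarily on the graph and the train labels, subject to subexponential growth and Lipschitz bounds. The features are a high-dimensional Gaussian mixture, and the graph follows any model whose Bayes performances self-average and are continuous in the side information. We prove that the optimal test accuracy is exactly that of $k$ rounds of Bayesian message passing between the graph and the features. For the block model with diverging degree, it follows that no fixed width is Bayes-optimal and that a linear loss is optimal at width one. When the total signal is detectable but the graph alone is not, the required width grows logarithmically with the inverse fraction of train labels, with an explicit constant.

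## 1 Introduction and related work

The sharp high-dimensional analyses of trained graph neural networks on the CSBM treat networks whose training problem is convex. They fix a filter and a loss, compute the test accuracy, and find it below the information-theoretic optimum. This leaves open whether a better filter, loss or graph penalty would close the gap. In this article we optimize over all of them at once.

**Convex training in the high-dimensional limit:** For supervised problems, convex risk minimization can be remarkably effective. Strongly regularized regression is Bayes-optimal on a balanced Gaussian mixture [1], and logistic regression is close to optimal for a perceptron teacher [2]. Optimal convex losses for regression were derived in [3].

The closest precedent to our work is that of Celentano and Montanari [4]. They bound the performance of symmetric convex penalties in linear regression and exhibit a gap to approximate message passing. Their estimators have one weight vector and a permutation-invariant penalty. The optimal error of first-order methods after a given number of steps was determined in [5]. Such bounds do not restrict a convex program to a bounded number of steps, since solving it may take arbitrarily many. For semi-supervised learning, [6] shows that decreasing convex margin losses allow no guaranteed improvement of the surrogate risk, while [7] quantifies what the Bayes estimator gains from unlabelled samples of a Gaussian mixture.

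**Graph networks on the CSBM:** The CSBM [8] attaches Gaussian-mixture features to the nodes of a stochastic block model (SBM). Its semi-supervised Bayes-optimal performance is described in [9]. A single-layer GCN was analyzed with the replica method in [10] for ridge regression, and by Duranthon and Zdeborová [11] for general convex losses.

The latter work is our starting point. It observes that on the CSBM the three usual losses perform alike, that infinite regularization is best, and that a gap to the Bayes-optimality remains. It asks which ingredients are needed for optimality, and mentions higher-order convolutions and graph-induced regularization as future directions. The follow-up [12], also by the replica method, finds that depth brings a linear GCN close to the optimum. Other recent results concern exact recovery [13] or untrained aggregation on sparse graphs [14]. To our knowledge, the optimum over convex training procedures has not been determined.

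**Main contribution:** We define convex networks of width $k$. They access the features only through $k$ trained projections, which minimize a convex loss plus weight decay. The graph can be processed in any way, at subexponential precision. For Gaussian-mixture features, fixed $k$ and any self-averaging graph model in the sense of section 2, we prove that their optimal accuracy is given by $k$ steps of a scalar recursion. Each step is one exchange of information between the graph and the features.

At width one, a convex program solved to optimality can therefore use the graph to estimate the centroid of the features, but cannot refine that estimate with its own predictions. Each additional weight vector allows exactly one refinement. For the SBM with diverging degree we make the recursion explicit and deduce a strict gap at every fixed width. All the results below are proved, without the replica method.

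## 2 Models, setup

**Attributed graphs:** There are $N$ nodes with labels $y\in\{\pm1\}^N$. The train set $R$ is fixed, with $|R|/N\to\rho\in(0,1)$, and the test set $R'$ is its complement. We write $\mathcal G=(A,y_R)$ for the adjacency matrix together with the train labels. The features are
$$X=\sqrt{\mu/N}\,yu^T+W\in\mathbb R^{N\times M},$$
where $\mu>0$, and $u$ and $W$ have independent standard Gaussian entries, independent of $(y,\mathcal G)$. We let $N\to\infty$ with $\alpha_N=N/M\to\alpha\in(0,\infty)$.

Our main example is the directed SBM of [11]. The labels are independent and uniform, and given $y$ the entries of $A$ are independent with
$$A_{ij}\sim\mathrm{Bernoulli}\Big(p+\lambda\sqrt{p(1-p)/N}\;y_iy_j\Big),\qquad Np(1-p)\to\infty. \tag{1}$$
The signal-to-noise ratio (snr) of this graph is $\Delta=2\lambda^2$.

**Analyzed networks:** A *convex network of width $k$* consists of a convex loss $L:\mathbb R^{N\times k}\to\mathbb R$ and a read-out $f:\mathbb R^{N\times k}\to[-1,1]^N$. Both may depend measurably on $\mathcal G$. The trained weights and the projected features are
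$$w^*=\operatorname*{argmin}_{w\in\mathbb R^{M\times k}}\;L\big(Xw/\sqrt M\big)+\tfrac12|w|^2,\qquad\sigma^*=Xw^*/\sqrt M, \tag{2}$$
where $|\cdot|$ is the Euclidean norm. The regularization strength is absorbed in $L$. Node $i$ receives the label $+1$ with probability $(1+f_i(\sigma^*))/2$, so that
$$\mathrm{Acc}_{\rm test}=\mathbb E\frac1{|R'|}\sum_{i\in R'}\frac{1+y_if_i(\sigma^*)}2 .$$
We assume that, for some deterministic $\Lambda=e^{o(N)}$,
$$f\text{ is }\Lambda\text{-Lipschitz},\qquad |g|\le\Lambda(1+|\sigma|)\quad\text{for all }\sigma\text{ and all }g\in\partial L(\sigma). \tag{3}$$
A sign read-out is represented by clipping $e^{o(N)}$ times the score to $[-1,1]$. This treats extremely small scores as ties.

The GCNs of [10, 11, 12] with $l_2$-regularization of strength $r$ have width one. Their loss is $L(\sigma)=r^{-1}\sum_{i\in R}l(y_i(P\sigma)_i)$ for a graph filter $P$. Condition (3) allows any $P$ and $r$ with $\|P\|$ and $1/r$ at most $e^{o(N)}$, so the depth may grow with $N$. The class also contains:

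- Laplacian, total-variation and other convex graph penalties on $\sigma$;
- losses on pseudo-labels computed from $\mathcal G$ by any algorithm;
- non-linear post-processing of $\sigma^*$ on the graph;
- linear networks $\sum_{j\le k}P_jXw_j$ with one weight vector per filter, which have width $k$.

| | | | |
|---|---|---|---|
| $\alpha$ | limit of $N/M$ | $\rho$ | fraction of train nodes |
| $\mu$ | snr of the features | $k$ | number of weight vectors |
| $\Delta=2\lambda^2$ | snr of the SBM | $L$, $f$ | loss and read-out |

**Bayes-optimal performances on the graph:** The graph enters our result through two curves. Let $(Y_s)_{s\ge0}$ be such that $Y_s-sy$ is a standard Brownian motion in $\mathbb R^N$, independent of $(y,\mathcal G)$. Thus $Y_s$ is a Gaussian observation of the labels at snr $s$. Set $\bar y_s=\mathbb E[y\,|\,\mathcal G,Y_s]$.

We call the law of $(y,\mathcal G)$ *self-averaging* if there are continuous functions $q$ and $\mathcal A$ on $[0,\infty)$ such that, for all $s\geq 0$,
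$$\frac{|\bar y_s|^2}N\to q(s)\ \text{ in probability},\qquad\mathbb E\frac1{|R'|}\sum_{i\in R'}\frac{1+|\bar y_{s,i}|}2\to\mathcal A(s).$$
These are the optimal overlap and the optimal accuracy given $\mathcal G$ and $Y_s$. Both are non-decreasing.

## 3 Asymptotic optimal performances of convex networks

**Result 3.1 (Optimal accuracy at width $k$).** *Consider a self-averaging graph model and fix $k\ge1$. Define*
$$s_0=0,\qquad s_{j+1}=\varphi(q(s_j)),\qquad\varphi(q)=\frac{\mu^2q}{\alpha(1+\mu q)}. \tag{4}$$
*Every sequence of convex networks of width $k$ satisfying (3) has*
$$\limsup_{N\to\infty}\mathrm{Acc}_{\rm test}\le\mathcal A(s_k).$$
*There is such a sequence, with $\Lambda$ polynomial in $N$, for which $\mathrm{Acc}_{\rm test}\to\mathcal A(s_k)$.*

One step of (4) is what we call a round. Soft labels of overlap $q$ give an estimate of the centroid $u$. Projecting the features on this estimate gives a Gaussian observation of snr $\varphi(q)$. Optimal inference on the graph then produces new soft labels.

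The network that attains the bound uses the posterior mean of the graph model. It shows that the bound is exact, and we do not propose it as a practical architecture.

**Result 3.2 (Curves of the SBM).** *The SBM (1) is self-averaging. Let $\mathcal T(\gamma)=\mathbb E\tanh(\gamma+\sqrt\gamma\,\xi)$ with $\xi$ standard Gaussian. Then $q(s)$ is the unique solution in $[0,1]$ of*
$$q=\rho+(1-\rho)\,\mathcal T(s+\Delta q), \tag{5}$$
*and*
$$\mathcal A(s)=\frac12\Big(1+\operatorname{erf}\sqrt{(s+\Delta q(s))/2}\Big).$$

These formulae are known in closely related settings [9, 15]. Appendix C gives a short proof for ours.

**Outline of the derivation:** The upper bound is proved in appendix A. Take $L$ smooth, and let $g=-\nabla L(\sigma^*)$ and $K=XX^T/M$, so that $\sigma^*=Kg$. The columns of $g$ act as pseudo-labels. The summary statistics are $m=g^Ty/N$, $Q=g^Tg/N$ and a positive $k\times k$ matrix $V$.

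First we show that, up to a factor $e^{o(N)}$, the law of $Z=\sigma^*-gV$ is dominated by that of a Gaussian channel $ya^T+\text{noise}$. We use a Kac–Rice computation. This tool was applied to empirical risks that are sums over samples in [16, 17], and a matrix version of the Gaussian min-max theorem appears in [18]. Here the loss couples all the nodes, and we need an estimate that is uniform over convex functions. The factor $e^{o(N)}$ amounts to $o(N)$ bits of information on $y$, which we show to be useless.

Second we use the convexity again. The map $Z\mapsto g$ is decreasing. Exchanging $y$ with a posterior sample then shows that, for any $v\in\mathbb R^k$, the pseudo-label $gv$ is no better than an estimate built from $\mathcal G$ and $Z-yv^T$. For $v=a$, this matrix is pure noise, which settles $k=1$.

Third, a geometric lemma produces $k$ directions $v$ along which these inequalities can be chained. This gives the recursion (4).

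For the lower bound, appendix B encodes $k$ rounds in a single convex loss by placing the $k$ weight vectors on well-separated scales.

## 4 Consequences

In this section the graph is the SBM (1), and $\mathrm{Acc}_k=\mathcal A(s_k)$ denotes the optimal accuracy at width $k$. We use that $\mathcal T$ is continuous, strictly increasing and concave, with $\mathcal T(0)=0$ and $\mathcal T'(0)=1$ [15].

**Result 4.1 (Effect of the loss and the regularization).** *At width one, the optimum is attained, with a suitable read-out, by the linear loss $L(\sigma)=-\langle\bar y_0,\sigma\rangle$. The corresponding weights are*
$$w^*\propto X^T\,\mathbb E[y\,|\,A,y_R].$$

This is the case $k=1$ of appendix B. These weights are the $r\to\infty$ limit of ridge regression on the labels inferred from the graph alone. The optimality of large regularization was observed numerically in [11] for a fixed filter. Result 4.1 establishes it for the optimum over the whole class.

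For $\lambda=0$, the weights involve only the train nodes. In that case no convex network of width one gains anything from the unlabelled samples.

**Result 4.2 (Gap to the Bayes-optimality).** *For all $\alpha,\mu>0$, $\lambda\in\mathbb R$ and $\rho\in(0,1)$, the sequence $\mathrm{Acc}_k$ is strictly increasing. Hence no convex network of fixed width satisfying (3) is asymptotically Bayes-optimal. As $k\to\infty$, $\mathrm{Acc}_k$ tends to $\frac12(1+\operatorname{erf}\sqrt{\gamma/2})$, where*
$$\gamma=\varphi(q)+\Delta q,\qquad q=\rho+(1-\rho)\mathcal T(\gamma).$$

*Proof.* By (5), $q$ and $\mathcal A$ are strictly increasing and $q(0)\ge\rho$. So $s_1>s_0$, and by induction $s_k$ is strictly increasing. A network of width $k+1$ is an estimator, so the Bayes accuracy is asymptotically at least $\mathrm{Acc}_{k+1}>\mathrm{Acc}_k$. Finally $s_k\le\mu/\alpha$, so $s_k$ converges to a fixed point of (4). ∎

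The limiting equations are the Bayes-optimal equations of [9, 11]. The contrast with the supervised case [1] comes from the unlabelled nodes. If all the labels are known, then $q\equiv1$ and (4) is stationary after one round.

As $\lambda\to\infty$ we have $q\to1$, and so $\log(1-\mathrm{Acc}_1)\sim-\lambda^2$, which is the Bayes-optimal rate. The suboptimal rate found in [11] is thus specific to the network studied there. The gap at finite snr is shared by all convex networks of fixed width.

This gap becomes large when the labels are few. Suppose that
$$\Delta<1<\Delta+\mu^2/\alpha,\qquad\text{and set}\qquad\nu=\frac{\mu^2}{\alpha(1-\Delta)}>1. \tag{6}$$
The total signal is then above the detectability threshold of [8], while the graph alone is below it. The right-hand side of (5) is a contraction in $q$, so the curves extend continuously to $\rho=0$. Call these limits $q^0$ and $\mathcal A^0$. The map $\varphi\circ q^0$ is bounded and has slope $\nu$ at zero, so it has a smallest positive fixed point $s^0$.

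**Result 4.3 (Few labels).** *Assume (6) and fix a target accuracy in $(1/2,\mathcal A^0(s^0))$. The smallest width $k(\rho)$ for which $\mathrm{Acc}_k$ reaches the target satisfies*
$$k(\rho)\sim\frac{\log(1/\rho)}{\log\nu}\qquad(\rho\to0).$$
*Moreover, $\mathrm{Acc}_k\to1/2$ as $\rho\to0$ for every fixed $k$.*

*Proof.* Since $\mathcal T(\gamma)\le\gamma$, we have $q(s)\le(\rho+s)/(1-\Delta)$. Therefore $s_{j+1}\le\nu(\rho+s_j)$ and $s_k=O(\rho\nu^k)$. This gives the last claim and the lower bound on $k(\rho)$.

Conversely, $s_1\ge\varphi(\rho)$ and $s_{j+1}\ge\varphi(q^0(s_j))$. For any $\nu'\in(1,\nu)$, the sequence grows by a factor at least $\nu'$ per step until it exceeds a constant independent of $\rho$. It then exceeds any given $s<s^0$ within a bounded number of further steps. As $\mathcal A\ge\mathcal A^0$, the upper bound follows. ∎

## 5 Conclusion

We determined the optimal accuracy of convex training with weight decay on graphs with Gaussian-mixture features. Once the graph is processed optimally, the accuracy depends only on the number of weight vectors, each of which is worth one round between the graph and the features. On the SBM with diverging degree, no choice of filter, convex loss or convex graph penalty in our class reaches the Bayes-optimality at fixed width.

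The result does not cover regularizers of $w$ other than weight decay, or widths growing with $N$. It also excludes losses that are non-convex in $\sigma$, even if weight decay makes the total objective convex for typical $X$. It would be interesting to find its analogue for the neural-prior SBM, the second model of [11], where the curvature of the loss can be useful.

## A Upper bound

We write $\|\cdot\|$ for the operator norm and $C$ for constants that do not depend on $N$ and may change from line to line. "With high probability" (whp) means with probability tending to one. We take $\Lambda\ge N$ and identify $\mathbb R^{N\times k}$ with $\mathbb R^N\otimes\mathbb R^k$. We set
$$K=XX^T/M,\qquad\Sigma=I+\mu\,yy^T/N.$$
Given $(y,\mathcal G)$, the columns of $X$ are independent $\mathcal N(0,\Sigma)$ vectors.

### A.1 Sublinear information does not help

**Lemma A.1.** *Let $U$ be independent of $(y,\mathcal G,Y)$ and let $\mathcal D=(\mathcal G,Y_{[0,s]},U)$. Let $J$ be a function of $(y,\mathcal D)$ taking $e^{o(N)}$ values. If $F=F(\mathcal D,J)\in\mathbb R^N$ and $|F|\le\sqrt N$, then $\mathbb E|\langle y-\bar y_s,F\rangle|=o(N)$.*

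*Proof.* Append to $J$ the sign of $\langle y-\bar y_s,F\rangle$. Conditioning on $(\mathcal D,J)$ shows that the quantity to bound is at most $\sqrt N\,\mathbb E\big|\mathbb E[y|\mathcal D,J]-\bar y_s\big|$.

For $t\ge s$, let $e(t)$ and $e_J(t)$ be the minimal mean squared errors on $y$ given $(\mathcal D,Y_t)$ and $(\mathcal D,J,Y_t)$. Both are non-increasing. Since $Y_t$ is sufficient for the path up to time $t$, we have $e(t)=N-\mathbb E|\bar y_t|^2$.

The I-MMSE identity [19] states that $2I(y;Y_{s+\delta}|\mathcal D)=\int_s^{s+\delta}e(t)\,dt$, and likewise with $J$. Hence
$$\delta e_J(s)\ge2I(y;Y_{s+\delta}|\mathcal D,J)\ge2I(y;Y_{s+\delta}|\mathcal D)-2H(J)\ge\delta e(s+\delta)-o(N).$$
It follows that
$$\mathbb E\big|\mathbb E[y|\mathcal D,J]-\bar y_s\big|^2=e(s)-e_J(s)\le N\big(q(s+\delta)-q(s)\big)+o(N).$$
Let $N\to\infty$ and then $\delta\to0$. ∎

For $b\in\mathbb R^k$ and $B\succ0$, let $\mathcal N_{b,B}(\cdot|y)$ be the law of $yb^T+\Xi B^{1/2}$, with $\Xi\in\mathbb R^{N\times k}$ standard Gaussian.

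**Lemma A.2.** *Let $\Theta$ be a deterministic set of size $e^{o(N)}$, with parameters satisfying $b_\theta^TB_\theta^{-1}b_\theta\le s$ for all $\theta\in\Theta$. Let $\vartheta\in\Theta\cup\{\emptyset\}$ and $Z$ be random. Suppose that, for a constant $c_0\in(0,1]$, uniformly in $\theta\in\Theta$, in $(y,\mathcal G)$ and in the Borel set $E$,*
$$\mathbb P(\vartheta=\theta,\,Z\in E\,|\,y,\mathcal G)\le e^{o(N)}\,\mathcal N_{b_\theta,B_\theta}(E|y)^{c_0}. \tag{7}$$
*Let $F=F(\mathcal G,\vartheta,Z)$ be measurable, with $|F|\le\sqrt N$ and $F=0$ when $\vartheta=\emptyset$. Then:*

1. *$\mathbb E\big(\langle y,F\rangle/N-\sqrt{q(s)}\big)_+\to0$;*
2. *if $F\in[-1,1]^N$ vanishes on $R$, then $\limsup\mathbb E\langle y,F\rangle/|R'|\le2\mathcal A(s)-1$.*

*Proof.* We use reverse hypercontractivity [20], whose use for converse bounds is developed in [21]. It states that $\varrho$-correlated standard Gaussian vectors $\xi',\xi$ satisfy
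$$\mathbb P(\xi'\in E',\,\xi\in E)\ge\big(\mathbb P(\xi'\in E')\,\mathbb P(\xi\in E)\big)^{1/(1-\varrho)}. \tag{8}$$

Choose $D=o(N)$ such that $e^{-c_0D}$, multiplied by $|\Theta|$ and by the prefactor of (7), tends to zero. We may take this prefactor to be at least one. Given $(y,\mathcal G)$, let $t_\theta$ be an upper $e^{-D}$-quantile of $\langle y,F(\mathcal G,\theta,\cdot)\rangle$ under $\mathcal N_{b_\theta,B_\theta}$. Thus the set $\{\langle y,F\rangle>t_\theta\}$ has measure at most $e^{-D}$, and $E_\theta=\{\langle y,F\rangle\ge t_\theta\}$ has measure at least $e^{-D}$. By (7), whp
$$\langle y,F\rangle\le\max(0,\max_\theta t_\theta).$$

Fix $s'>s$ and let $\varrho=\sqrt{s/s'}$. With independent standard Gaussian matrices $\Xi^{\theta,i}$, form
$$Z^{\theta,i}=Y_{s'}b_\theta^T/s'+\Xi^{\theta,i}\big(B_\theta-b_\theta b_\theta^T/s'\big)^{1/2}.$$
Given $(y,\mathcal G)$, each of these has law $\mathcal N_{b_\theta,B_\theta}$, and its whitened noise has correlation at most $\varrho$ with the noise of $Y_{s'}$.

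Put $\eta=e^{-2D/(1-\varrho)}$. Let $E'$ be the set of values of $Y_{s'}$ for which the conditional probability of $Z^{\theta,i}\in E_\theta$ is below $\eta$. By (8), $\eta\ge(\mathbb P(E')e^{-D})^{1/(1-\varrho)}$, so $\mathbb P(E')\le e^{-D}$. Take $i\le\lceil N/\eta\rceil$. With probability at least $1-|\Theta|(e^{-D}+e^{-N})$, every $E_\theta$ contains some $Z^{\theta,i}$.

Among $0$ and the vectors $F(\mathcal G,\theta,Z^{\theta,i})$, let $F'$ have the largest scalar product with $y$. Then $\langle y,F\rangle\le\langle y,F'\rangle$ whp. The index of $F'$ takes $e^{o(N)}$ values. Lemma A.1 at $s'$ therefore gives $\langle y,F'\rangle=\langle\bar y_{s'},F'\rangle+o(N)$ in $L^1$.

This last scalar product is at most $\sqrt N|\bar y_{s'}|$. In case 2, it is at most $\sum_{i\in R'}|\bar y_{s',i}|$. Let $N\to\infty$ and then $s'\downarrow s$. ∎

### A.2 A determinant bound

For a $k\times k$ matrix $V\succ0$, set $c(V)=e^{\operatorname{tr}V-k}/\det V$.

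**Lemma A.3.** *For fixed $y$, uniformly in $V\succ0$ and in the $Nk\times Nk$ matrix $P_0\succeq0$,*
$$\mathbb E\det(P_0+K\otimes I)\le e^{CN^{2/3}}c(V)^M\det(P_0+\Sigma\otimes V).$$

*Proof.* Conjugate by $\Sigma^{-1/2}\otimes V^{-1/2}$. It then suffices to compare $\mathbb E\det(P_0+M^{-1}\sum_{\ell\le M}x_\ell x_\ell^T\otimes V^{-1})$ with $\det(P_0+I)$, for independent standard Gaussian vectors $x_\ell$.

Let $\delta=N^{-1/3}$ and $P\succeq\delta I$. Put $G(x)=M^{-1}(x\otimes I)^TP^{-1}(x\otimes I)$, a $k\times k$ matrix. The inequality $t\le e^{t-1}$, applied to eigenvalues, gives
$$\frac{\det(P+M^{-1}xx^T\otimes V^{-1})}{\det P}=\frac{\det(V+G(x))}{\det V}\le c(V)\,e^{\operatorname{tr}G(x)}.$$
The quadratic form $\operatorname{tr}G(x)$ has $N$ eigenvalues $a_i\in[0,k/(\delta M)]$, whose sum is $\operatorname{tr}P^{-1}/M$. So, for large $N$,
$$\mathbb Ee^{\operatorname{tr}G(x)}=\prod_i(1-2a_i)^{-1/2}\le\exp\Big(\frac{\operatorname{tr}P^{-1}}M+\frac{2Nk^2}{\delta^2M^2}\Big).$$
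On the other hand, $\log(1+t)\ge t-t^2/2$ for $t\ge0$ gives
$$\frac{\det(P+I/M)}{\det P}\ge\exp\Big(\frac{\operatorname{tr}P^{-1}}M-\frac{Nk}{2\delta^2M^2}\Big).$$

Replacing one random term by $I/M$ thus costs a factor at most $c(V)e^{3Nk^2/(\delta M)^2}$. Add $\delta I$ to $P_0$, which increases the determinant, and replace the $M$ terms one at a time. We conclude with $\det(P_0+(1+\delta)I)\le e^{\delta Nk}\det(P_0+I)$. ∎

### A.3 Reduction to a smooth and non-degenerate problem

Let $\bar X=X/\sqrt M$ and $n=\min(N,M)$. Whp $\|K\|\le\Lambda$, and the $n$ singular values of $\bar X$ exceed $\Lambda^{-2}$. The latter holds because $\Sigma\succeq I$, and the least singular value of an $n\times n$ standard Gaussian matrix exceeds $1/n$ whp [22]. In this subsection we work on this event.

*Smoothing.* Let $L_0$ be the Moreau envelope of $L$ with parameter $\delta$, mollified at radius $\delta$. Replace $L$ by $L_0-\delta\langle\xi,\cdot\rangle$, where $\xi$ is uniform on $[-1,1]^{N\times k}$ and independent of everything else. We append $\xi$ to $\mathcal G$, which leaves $\bar y_s$ unchanged.

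By (3), the loss changes by at most $\delta\Lambda^C(1+|\sigma|)^2$, and both minimizers have norm at most $\Lambda^C$. By the strong convexity of (2), their squared distance is at most $\delta\Lambda^C$. Taking $\delta$ to be a large negative power of $\Lambda$ changes the accuracy by $o(1)$. After replacing $\Lambda$ by a power of itself, we may assume that $L$ is smooth, $0\preceq\nabla^2L\preceq\Lambda I$, $|\nabla L(0)|\le\Lambda$ and $\delta\ge1/\Lambda$.

*Non-degeneracy.* Condition on everything but $\xi$. The columns of $w^*$ lie in the $n$-dimensional row space of $X$, and
$$w^*+\bar X^T\nabla L_0(\bar Xw^*)=\delta\bar X^T\xi.$$
On the corresponding $nk$-dimensional space, the right-hand side has density at most $\Lambda^{Cn}$. The left-hand side is a $\Lambda^C$-Lipschitz diffeomorphism applied to $w^*$. So $w^*$ has density at most $\Lambda^{Cn}$.

For a unit vector $v\in\mathbb R^k$, the set $\{|w|\le\Lambda^C,\ |wv|\le2\eta\}$ has volume at most $\Lambda^{Cn}\eta^n$. Take a union bound over a net of $(\Lambda^C/\eta)^k$ unit vectors. The least singular value of $w^*$ is then below $\eta$ with probability at most $\Lambda^{Cn}\eta^{n-k}$. This tends to zero when $\eta$ is a large negative power of $\Lambda$.

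Write $g(\sigma)=-\nabla L(\sigma)$ and $g^*=g(\sigma^*)$. Since $w^*=\bar X^Tg^*$, we have
$$w^{*T}w^*=g^{*T}Kg^*\preceq\|K\|\,g^{*T}g^*.$$
Enlarging $\Lambda$ once more, we obtain that whp $|\sigma^*|\le\Lambda/2$, and the eigenvalues of $g^{*T}g^*$ and $g^{*T}Kg^*$ lie in $[2/\Lambda,\Lambda/2]$.

*Perturbed solution.* Let $\varepsilon=\Lambda^{-C_0}$, where $C_0$ is large compared with the exponents $C$ below. The map $\Phi(\sigma)=\sigma-Kg(\sigma)$ vanishes at $\sigma^*$. Its derivative is $I+(K\otimes I)H$ with $H=\nabla^2L(\sigma)$, and the inverse of this matrix has norm at most $1+\|K\|\Lambda$. By Hadamard's theorem, $\Phi$ is a diffeomorphism for every $X$.

Let $\hat\sigma=\Phi^{-1}(\zeta)$, where $\zeta$ is independent and uniform in the ball of radius $\varepsilon$. Whp $|\hat\sigma-\sigma^*|\le\varepsilon\Lambda^C$, so it suffices to bound the accuracy of $f(\hat\sigma)$.

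### A.4 Law of the minimizer

For $\sigma\in\mathbb R^{N\times k}$, put $g=g(\sigma)$, $\tau=Kg$ and $T=g^T\tau$. Call $(\sigma,\tau)$ *good* if $|\sigma|\le\Lambda$ and the eigenvalues of $g^Tg$ and $T$ lie in $[1/\Lambda,\Lambda]$. For a good pair, define
$$m=g^Ty/N,\qquad Q=g^Tg/N,\qquad S=g^T\Sigma g=N(Q+\mu mm^T).$$
Let $V$ be the unique positive definite solution of $VSV=T$. We have $|m|\le\Lambda^C$, and the eigenvalues of $Q$ and $V$ lie in $[\Lambda^{-C},\Lambda^C]$.

The *cell* $\theta=(m_\theta,Q_\theta,V_\theta)$ of the pair is obtained by rounding the entries of $(m,Q,V)$ to multiples of $\varepsilon$. The cells range over a deterministic set $\Theta$ of size $e^{o(N)}$.

Let $\hat g=g(\hat\sigma)$ and let $\vartheta$ be the cell of $(\hat\sigma,K\hat g)$. We put $\vartheta=\emptyset$ if this pair is not good, which has vanishing probability. Set
$$Z=\hat\sigma-\hat gV_\vartheta,\qquad a_\theta=\mu V_\theta m_\theta,\qquad B_\theta=\alpha_NV_\theta(Q_\theta+\mu m_\theta m_\theta^T)V_\theta.$$

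**Proposition A.4.** *The pair $(\vartheta,Z)$ satisfies (7) with parameters $(a_\theta,B_\theta)$.*

*Proof.* Fix $(y,\mathcal G)$ and $\theta$. For given $\sigma$, let $\mathsf D(P)=\det(I+H^{1/2}PH^{1/2})$, which is increasing in $P\succeq0$. By the change of variables $\Phi$, the density of $\hat\sigma$ restricted to $\{\vartheta=\theta\}$ is
$$p_\theta(\sigma)=\frac{\mathbb E\big[\mathbf 1\{|\sigma-\tau|\le\varepsilon,\ (\sigma,\tau)\text{ is good with cell }\theta\}\;\mathsf D(K\otimes I)\big]}{\operatorname{vol}\{|\zeta|\le\varepsilon\}}. \tag{9}$$
Here $g$, $H$ and $S$ are deterministic. We consider only those $\tau$ for which the indicator equals one.

*Step 1: the determinant.* Write $X=\Sigma gS^{-1}g^TX+X'$. The matrix $X'$ has independent, identically distributed Gaussian columns and is independent of $g^TX$. Let $\Pi$ be the projector on the column space of $X^Tg$. Then
$$K=\tau T^{-1}\tau^T+K',\qquad K'=X'(I-\Pi)X'^T/M\preceq K.$$
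Given $g^TX$, the matrix $\tau$ depends on $X'$ only through $X'\Pi$. The matrix $K'$ is conditionally independent of $X'\Pi$, with a law that does not depend on $g^TX$. So $K'$ is independent of $\tau$.

We may thus freeze $\tau$, bound $K'$ by $K$, and apply Lemma A.3 with $P_0=H^{-1}+\tau T^{-1}\tau^T\otimes I$. The case of singular $H$ follows by continuity. This gives
$$\mathbb E[\mathsf D(K\otimes I)\,|\,\tau]\le e^{o(N)}c(V_\theta)^M\,\mathsf D(I\otimes V_\theta+E),$$
where $E=\tau T^{-1}\tau^T\otimes I+(\Sigma-I)\otimes V_\theta\succeq0$. This matrix has rank at most $k^2+k$ and norm at most $\Lambda^C$. Since $\mathsf D(P+E)\le\mathsf D(P)(1+\|E\|\|P^{-1}\|)^{\operatorname{rank}E}$, we get
$$\mathbb E[\mathsf D(K\otimes I)\,|\,\tau]\le e^{o(N)}c(V_\theta)^M\,\mathsf D(I\otimes V_\theta). \tag{10}$$

*Step 2: the density of $\tau$.* The matrix $\tau$ lies in the subspace where $g^T\tau$ is symmetric, which has codimension $k(k-1)/2$. Let $O=\Sigma^{1/2}gS^{-1/2}$, whose columns are orthonormal. Write
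$$\tau_0=\Sigma^{-1/2}\tau S^{-1/2}=OT_0+\tau_\perp,\qquad T_0=S^{-1/2}TS^{-1/2},\qquad O^T\tau_\perp=0.$$
Since $\tau_0=(\Sigma^{-1/2}K\Sigma^{-1/2})O$, the matrix $MT_0$ is a standard $k\times k$ Wishart matrix with $M$ degrees of freedom. Given $T_0$, and in an orthonormal basis of the complement of $O$, the $N-k$ rows of $\tau_\perp$ are independent $\mathcal N(0,T_0/M)$ vectors.

By the Wishart density and Stirling's formula, the density of $\tau_0$ on its subspace is at most
$$N^Ce^{Mk/2}\Big(\frac M{2\pi}\Big)^{Nk/2}(\det T_0)^{(M-N-1)/2}\exp\Big(-\frac M2\big[\operatorname{tr}T_0+\operatorname{tr}\tau_\perp T_0^{-1}\tau_\perp^T\big]\Big).$$
Let $V_0=S^{1/2}VS^{-1/2}$. The definition of $V$ gives $V_0^TV_0=T_0$, and in particular $\det T_0=(\det V)^2$. The density of $N$ independent $\mathcal N(0,T_0/M)$ rows, evaluated at $\tau_0-OV_0$, therefore equals
$$\Big(\frac M{2\pi}\Big)^{Nk/2}(\det T_0)^{-N/2}\exp\Big(-\frac M2\big[\operatorname{tr}T_0-2\operatorname{tr}V+k+\operatorname{tr}\tau_\perp T_0^{-1}\tau_\perp^T\big]\Big).$$
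The ratio of these two expressions is $N^Cc(V)^{-M}/\det V$.

We return to $\tau$. The Jacobians of $\tau\mapsto\tau_0$ on the full space and on the subspace differ by a factor at most $\Lambda^C$, because the codimension is bounded. Let $\mathsf n_B$ be the centred Gaussian density with covariance $\Sigma\otimes B$. The density of $\tau$ on its subspace is then at most
$$\Lambda^Cc(V)^{-M}\,\mathsf n_{T/M}(\tau-\Sigma gV).$$
Here $\Sigma gV=gV+\mu\,ym^TV$ and $T/M=\alpha_NV(Q+\mu mm^T)V$. On the relevant range, the logarithm of this bound is $\Lambda^C$-Lipschitz in $(m,Q,V,\tau)$. We can thus replace these by $(m_\theta,Q_\theta,V_\theta,\sigma)$, which gives the bound
$$\Lambda^Cc(V_\theta)^{-M}\,\mathsf n_{B_\theta}(\sigma-gV_\theta-ya_\theta^T). \tag{11}$$

*Step 3: conclusion.* In (9), $\tau$ ranges over a section of a ball of radius $\varepsilon$. The volume of this section, divided by that of the ball, is at most $(Nk/\varepsilon)^{k^2}=e^{o(N)}$. The factors $c(V_\theta)^{\pm M}$ in (10) and (11) cancel, so
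$$p_\theta(\sigma)\le e^{o(N)}\,\mathsf D(I\otimes V_\theta)\;\mathsf n_{B_\theta}\big(\sigma-g(\sigma)V_\theta-ya_\theta^T\big).$$
The map $\sigma\mapsto\sigma-g(\sigma)V_\theta$ is a diffeomorphism, because $\sigma V_\theta^{-1}+\nabla L(\sigma)$ is the gradient of a strongly convex function. Its Jacobian is exactly $\mathsf D(I\otimes V_\theta)$. Hence, on $\{\vartheta=\theta\}$, the density of $Z$ is at most $e^{o(N)}\mathsf n_{B_\theta}(z-ya_\theta^T)$.

The likelihood ratio of this Gaussian with respect to $\mathcal N_{a_\theta,B_\theta}$ is $(1+\mu)^{-k/2}\exp\big(\frac{\mu|\xi|^2}{2(1+\mu)}\big)$, where $\xi\in\mathbb R^k$ is standard Gaussian under the latter law. It has a finite moment of some order larger than one, independent of $N$. Hölder's inequality gives (7). ∎

### A.5 Exchanging the labels

For $v\in\mathbb R^k$, define
$$\psi_\theta(v)=\frac{(m_\theta^Tv)_+^2}{v^TQ_\theta v},\qquad\chi_\theta(v)=(a_\theta-v)^TB_\theta^{-1}(a_\theta-v),$$
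with $\psi_\theta(0)=0$. The first quantity measures the alignment of $\hat gv$ with $y$. The second is the snr that remains in $Z-yv^T$.

**Lemma A.5.** *For any deterministic vectors $(v_\theta)_{\theta\in\Theta}$, any $s\ge0$ and any $\eta>0$,*
$$\mathbb P\big(\vartheta\ne\emptyset,\ \chi_\vartheta(v_\vartheta)\le s,\ \psi_\vartheta(v_\vartheta)>q(s)+\eta\big)\to0.$$

*Proof.* On $\{\vartheta=\theta\}$, inverting $\sigma\mapsto\sigma-g(\sigma)V_\theta$ gives $\hat g=g_\theta(Z)$, for a map $g_\theta$ determined by $(\mathcal G,\theta)$. This map is decreasing. Indeed, for $z=\sigma-gV_\theta$ and $z'=\sigma'-g'V_\theta$, the convexity of $L$ gives
$$\langle g-g',z-z'\rangle=\langle g-g',\sigma-\sigma'\rangle-|(g-g')V_\theta^{1/2}|^2\le0.$$

Write $v=v_\vartheta$ and $\Omega=Z-yv^T$. Let $\mathbb E'$ be the expectation given $(\mathcal G,\vartheta,\Omega)$, and let $\tilde y=\mathbb E'y$. Let $y'$ be a conditionally independent copy of $y$. Then
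$$\big\langle\big(g_\vartheta(\Omega+yv^T)-g_\vartheta(\Omega+y'v^T)\big)v,\;y-y'\big\rangle\le0.$$
Applying $\mathbb E'$ yields
$$\mathbb E'\langle\hat gv,y\rangle\le\mathbb E'\langle\hat gv,\tilde y\rangle\le|\tilde y|\;\mathbb E'|\hat gv|.$$
Now $\langle\hat gv,y\rangle=Nm^Tv$ and $|\hat gv|^2=Nv^TQv$. The entries of $(m,Q)$ are within $\varepsilon$ of those of the cell, and $Q\succeq\Lambda^{-C}I$. Therefore, uniformly on $\{\vartheta\neq\emptyset\}$,
$$|\tilde y|/\sqrt N\ge\sqrt{\psi_\vartheta(v)}-o(1). \tag{12}$$

By Proposition A.4 and a translation, $(\vartheta,\Omega)$ satisfies (7) with parameters $(a_\theta-v_\theta,B_\theta)$. Apply Lemma A.2(1) to the cells with $\chi_\theta(v_\theta)\le s$, taking $F=\sqrt N\tilde y/|\tilde y|$ on these cells (and $F=0$ if $\tilde y=0$). Since $\mathbb E'\langle y,F\rangle=\sqrt N|\tilde y|$, Jensen's inequality shows that $|\tilde y|/\sqrt N\le\sqrt{q(s)}+o_P(1)$ on these cells. Together with (12), this proves the claim. ∎

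### A.6 A chain of $k$ directions

**Lemma A.6.** *Let $\Gamma\succ0$ act on a Euclidean space of dimension $k$, and let $e\ne0$. There are non-zero vectors $x_1=e,x_2,\dots,x_k$ such that, with $x_{k+1}=0$,*
$$|e-x_{j+1}|\le\frac{\langle e,\Gamma x_j\rangle}{|\Gamma x_j|},\qquad j=1,\dots,k.$$

*Proof.* We use induction on $k$, and assume $|e|=1$ by scaling. If $e$ is an eigenvector of $\Gamma$, take $x_1=\dots=x_k=e$. This covers $k=1$.

Otherwise, write $\Gamma=\begin{pmatrix}\gamma&b^T\\b&\Gamma'\end{pmatrix}$ on $\mathbb Re\oplus e^\perp$. Put $e'=\Gamma'^{-1}b\ne0$. The positivity of $\Gamma$ gives $\gamma'=\gamma-\langle e',\Gamma'e'\rangle>0$. Let $x'_1=e',\dots,x'_{k-1}$ and $x'_k=0$ be given by the induction hypothesis for $(\Gamma',e')$. For $j\le k$, set
$$z_j=e'-x'_j,\qquad x_j=\frac{e-z_j}{1+|z_j|^2}.$$
Then $x_1=e$ and $|e-x_j|=|z_j|/\sqrt{1+|z_j|^2}$. Moreover,
$$\Gamma(e-z_j)=\big(\gamma'+\langle e',\Gamma'x'_j\rangle\big)\,e+\Gamma'x'_j.$$
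For $j<k$, the coefficient of $e$ is at least $|z_{j+1}|\,|\Gamma'x'_j|$ by the induction hypothesis. So the cosine between $e$ and $\Gamma x_j$ is at least $|z_{j+1}|/\sqrt{1+|z_{j+1}|^2}=|e-x_{j+1}|$. For $j=k$, the vector $\Gamma x_k$ is a positive multiple of $e$, and the cosine is $1=|e-x_{k+1}|$. ∎

**Proof of the upper bound in Result 3.1.** For each cell, put
$$\bar S=Q_\theta+\mu m_\theta m_\theta^T,\qquad e=\mu\bar S^{-1/2}m_\theta,\qquad\Gamma=\bar S^{1/2}V_\theta\bar S^{1/2}.$$
Let $\varphi_N$ be $\varphi$ with $\alpha_N$ in place of $\alpha$. For $v=V_\theta\bar S^{1/2}x\neq0$, substitution gives
$$\alpha_N\,\chi_\theta(v)=|e-x|^2,\qquad\alpha_N\,\varphi_N(\psi_\theta(v))=\frac{\langle e,\Gamma x\rangle_+^2}{|\Gamma x|^2}.$$
The first identity also holds for $v=0$. Lemma A.6 thus provides vectors $v_1,\dots,v_k$ and $v_{k+1}=0$, depending only on $\theta$, such that
$$\chi_\theta(v_1)=0,\qquad\chi_\theta(v_{j+1})\le\varphi_N(\psi_\theta(v_j)).$$
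If $m_\theta=0$, these relations hold with all $v_j=0$.

Suppose that $\chi_\vartheta(v_j)\le s_{j-1}+o_P(1)$, which is true for $j=1$. Lemma A.5 and the continuity of $q$ give $\psi_\vartheta(v_j)\le q(s_{j-1})+o_P(1)$. Hence $\chi_\vartheta(v_{j+1})\le s_j+o_P(1)$. After $k$ steps,
$$a_\vartheta^TB_\vartheta^{-1}a_\vartheta=\chi_\vartheta(0)\le s_k+o_P(1).$$
The prediction $f(\hat\sigma)$ is a function of $(\mathcal G,\vartheta,Z)$. Set it to zero on $R$ and apply Lemma A.2(2) to the cells with $\chi_\theta(0)\le s_k+\eta$. This gives $\limsup\mathrm{Acc}_{\rm test}\le\mathcal A(s_k+\eta)$. Let $\eta\to0$. ∎

## B A network that attains the bound

Call a $\mathcal G$-measurable $C^2$ map *tame* if it takes values in $[-1,1]^N$ and its first two derivatives are bounded by $N^C$. For random vectors, $x\simeq x'$ means $|x-x'|=o_P(\sqrt N)$.

### B.1 Stability of the posterior mean

**Lemma B.1.** *Let $s>0$ and $x\simeq Y_s$. There are tame maps $h$ such that $h(x)\simeq\bar y_s$.*

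*Proof.* The function $\Psi_0(z)=\log\mathbb E[e^{\langle z,y\rangle}|\mathcal G]$ is convex, and $\bar y_t=\nabla\Psi_0(Y_t)$. Let
$$\Psi_\eta(z)=\min_{z'}\big\{\Psi_0(z')+|z-z'|^2/(2\eta)\big\},\qquad h_\eta=\nabla\Psi_\eta.$$
Then $0\le\Psi_0-\Psi_\eta\le\eta N/2$, and $h_\eta$ is $1/\eta$-Lipschitz. At the minimizer $z'$, we have $h_\eta(z)=\nabla\Psi_0(z')$ and $\nabla^2\Psi_\eta(z)\preceq\nabla^2\Psi_0(z')$. So $\operatorname{tr}\nabla^2\Psi_\eta\le N-|h_\eta|^2$. By Itô's formula,
$$\frac d{dt}\mathbb E\Psi_\eta(Y_t)\le N-\frac12\mathbb E|y-h_\eta(Y_t)|^2,$$
with equality for $\eta=0$. Subtracting and integrating gives
$$\int_0^\infty\mathbb E|h_\eta(Y_t)-\bar y_t|^2\,dt\le\eta N.$$

Take $\eta=\delta^2$ with $\delta<s/2$. There is $t\in[s-2\delta,s-\delta]$ at which the integrand is at most $\delta N$. With $\xi$ standard Gaussian, define
$$h(z)=\mathbb E_\xi\,h_\eta\Big(tz/s+\sqrt{t-t^2/s}\;\xi\Big).$$
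This map is tame and $\delta^{-2}$-Lipschitz. At $z=Y_s$, the argument of $h_\eta$ has the law of $Y_t$ given $(y,\mathcal G)$. Jensen's inequality therefore gives $\mathbb E|y-h(Y_s)|^2\le\mathbb E|y-\bar y_t|^2+\delta N$, and so
$$\mathbb E|h(Y_s)-\bar y_s|^2\le N\big(q(s)-q(s-2\delta)+\delta+o(1)\big).$$
Let $\delta\to0$ slowly enough with $N$. ∎

### B.2 The $k$ rounds

Put $\delta_1=q(0)$ and $\delta_j=q(s_{j-1})-q(s_{j-2})$ for $j\ge2$. If some $\delta_j$ vanishes, then $s_k=s_{j-1}$ and we use only $j-1$ weight vectors. So assume $\delta_1,\dots,\delta_k>0$, and let $\beta_j=\sqrt{s_j-s_{j-1}}$.

Start from $g_1=\bar y_0$. Given $g_1,\dots,g_j$, let $o_1,\dots,o_j$ be their Gram–Schmidt orthonormalization, and let $p_1,\dots,p_j$ be that of $X^Tg_1,\dots,X^Tg_j$. Degenerate cases, which have vanishing probability, are completed arbitrarily. Let $\Pi_j$ and $\Pi'_j$ be the projectors on the two spans. Define
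$$x_j=\sum_{i\le j}\beta_i\big((I-\Pi_i)Xp_i+\beta_ig_i\big),\qquad g_{j+1}=h_j(x_j),$$
where the tame map $h_j$ is chosen below.

We use Gaussian conditioning, as in [23]. Reveal $(y,\mathcal G,u)$, and then $W^To_1,Wp_1,W^To_2,\dots$ in this order. Each query is determined by the past, and the block of $W$ orthogonal to the past queries remains standard Gaussian. So, on an enlarged probability space,
$$(I-\Pi'_{j-1})W^To_j=(I-\Pi'_{j-1})\eta_j,\qquad(I-\Pi_j)Wp_j=(I-\Pi_j)\xi_j,$$
where each of $\eta_1,\xi_1,\eta_2,\dots$ is standard Gaussian and independent of what precedes it. We realize the side channel as $Y_{s_j}=s_jy+\sum_{i\le j}\beta_i\xi_i$.

We show by induction that $g_j\simeq\bar y_{s_{j-1}}$. Suppose this holds up to $j$. By Lemma A.1, for $i\le i'\le j$, both $\langle y,g_i\rangle/N$ and $\langle g_i,g_{i'}\rangle/N$ tend to $q(s_{i-1})$ in probability. With $g_0=0$, the increments $g_i-g_{i-1}$ are thus asymptotically orthogonal, with squared norms $N\delta_i+o_P(N)$. Consequently
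$$\langle y,o_i\rangle/\sqrt N\to\sqrt{\delta_i},\qquad\Pi_iy\simeq g_i.$$

The $p_i$ are also the Gram–Schmidt vectors of
$$\tilde u_i=\sqrt{\mu/N}\langle y,o_i\rangle u+\eta_i\simeq\sqrt{\mu\delta_i}\,u+\eta_i.$$
Let $b=(\sqrt{\delta_1},\dots,\sqrt{\delta_i})$, so that $|b|^2=q(s_{i-1})$. After division by $M$, the Gram matrix of $\tilde u_1,\dots,\tilde u_i$ tends to $I+\mu bb^T$, and their scalar products with $u$ tend to $\sqrt\mu\,b$. Therefore
$$\frac\mu N|\Pi'_iu|^2\to\frac\mu\alpha\,\frac{\mu|b|^2}{1+\mu|b|^2}=s_i.$$
Also, $\langle u,(I-\Pi'_{i-1})\tilde u_i\rangle=\sqrt{\mu\delta_i}\,|(I-\Pi'_{i-1})u|^2+o_P(N)$ is positive whp. Hence $\sqrt{\mu/N}\langle u,p_i\rangle\to\beta_i$, and
$$(I-\Pi_i)Xp_i\simeq\beta_i(y-g_i)+\xi_i.$$
It follows that $x_j\simeq Y_{s_j}$. Choosing $h_j$ by Lemma B.1 completes the induction.

These iterates depend on $X$ only through the products $Kg_i$. Indeed, write $g=(g_1,\dots,g_j)$, and let $g^TKg=U^TU$ be the Cholesky factorization. Then
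$$(Xp_1,\dots,Xp_j)=\sqrt M\,KgU^{-1}.$$
By the limits above and $\|K\|=O_P(1)$, the eigenvalues of $g^Tg/N$ and $g^TKg/N$ lie whp in $[1/N,N]$. We apply a smooth cutoff to the norm of $Kg$ and to these two Gram matrices, symmetrizing the second. This gives tame maps $F_1=\bar y_0,F_2,\dots,F_{k+1}$ such that whp
$$g_j=F_j(Kg_1,\dots,Kg_{j-1}),\qquad j\le k+1. \tag{13}$$

### B.3 Encoding the rounds in a convex loss

Let $\kappa=N^{-C_1}$ with $C_1$ large. The exponents $C$ below do not depend on $C_1$. For $\sigma=(\sigma_1,\dots,\sigma_k)$, write $t_j=\kappa^{-j}\sigma_j$. With $\tanh$ applied entrywise, set
$$L(\sigma)=\frac{\sqrt\kappa}2|\sigma|^2-\sum_{j=1}^k\kappa^{2j}\Big\langle F_j(t_1,\dots,t_{j-1}),\;\kappa^{-1}\tanh(\kappa t_j)\Big\rangle.$$

Consider the Hessian in $\sigma$ of the $j$-th term of the sum. For $i,i'<j$, its blocks $(j,j)$, $(i,j)$ and $(i,i')$ have norms at most $\kappa$, $\kappa^{j-i}N^C$ and $\kappa^{2j-i-i'-1}N^C$ respectively. All of these are at most $\kappa N^C\ll\sqrt\kappa$. So $L$ is convex, and it satisfies (3) with polynomial $\Lambda$.

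On the event $\|K\|\le N$, the optimality condition $\sigma=-K\nabla L(\sigma)$ reads
$$(I+\sqrt\kappa K)\,t_j=K\Big[F_j(t_1,\dots,t_{j-1})\odot\big(1-\tanh^2(\kappa t_j)\big)\Big]+O(\kappa N^C).$$
The last term collects the derivatives of the terms of index larger than $j$. This equation first gives $|t_j|\le N^C$, and then
$$t_j=KF_j(t_1,\dots,t_{j-1})+O(\sqrt\kappa N^C).$$
By (13) and induction, $t_j=Kg_j+O(\sqrt\kappa N^C)$ whp. Hence $F_{k+1}(t_1,\dots,t_k)\simeq\bar y_{s_k}$.

Let $f$ be $F_{k+1}/\eta_N$ clipped to $[-1,1]$. If $\eta_N\to0$ slowly enough, then $f(\sigma^*)$ is within $o_P(\sqrt N)$ of the clipped vector $\bar y_{s_k}/\eta_N$. The accuracy therefore tends to $\mathcal A(s_k)$, which completes the proof of Result 3.1.

For $k=1$, the linear loss $-\langle\bar y_0,\sigma\rangle$ gives $\sigma^*=Kg_1$ exactly. This proves Result 4.1. ∎

## C Bayes-optimal performances on the SBM

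We prove Result 3.2 by pinning [24] and a cavity argument in the style of [25]. Fix $s\ge0$ and a test node $i$. Let $\mathcal D$ be the part of $(A,y_R,Y_s)$ that does not involve $i$. Write $\langle\cdot\rangle$ for the posterior average of $x=y_{-i}$ given $\mathcal D$. Let $\bar x$ be its mean and $\mathsf C$ its covariance, and put $q'=|\bar x|^2/N$.

*Pinning.* By symmetry, the entropy of another test label $y_j$ given $\mathcal D$ depends only on $|R|$. Revealing one more label $y_l$ lowers it by $I(y_j;y_l|\mathcal D)$, which is at least $\frac12\mathbb E\mathsf C_{jl}^2$ by Pinsker's inequality. This entropy lies in $[0,\log2]$. So any $\lceil\sqrt N\rceil$ consecutive values of $|R|$ contain one for which $\mathbb E|\mathsf C|^2=O(N^{3/2})$.

It suffices to prove the result for such values. Indeed, choose $R^-\subset R\subset R^+$ of such sizes, differing by $O(\sqrt N)$ nodes. The corresponding posterior means then satisfy
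$$\mathbb E|\bar y^+_s-\bar y_s|^2\le\mathbb E|\bar y_s^+|^2-\mathbb E|\bar y_s^-|^2=o(N),$$
and both limits transfer to $R$.

*Cavity field.* Let $e$ range over the $2(N-1)$ off-diagonal entries in row or column $i$, and let $j(e)$ be the other endpoint. Put $b_e=\lambda(A_e-p)/\sqrt{Np(1-p)}$, so that $\max_e|b_e|\to0$. Under a reference law $\mathbb P_0$, let these entries be independent Bernoulli$(p)$ variables, independent of the rest.

Given $\mathcal D$ and $y_i=\pm1$, their true law has density $\mathcal Z_\pm=\langle\prod_e(1\pm b_ex_{j(e)})\rangle$ with respect to $\mathbb P_0$. Let $\bar{\mathcal Z}_\pm=\prod_e(1\pm b_e\bar x_{j(e)})$. With $x'$ an independent posterior sample,
$$\mathbb E_0\big[(\mathcal Z_\pm-\bar{\mathcal Z}_\pm)^2\,\big|\,\mathcal D\big]=\langle e^{\Delta x\cdot x'/N}\rangle-2\langle e^{\Delta x\cdot\bar x/N}\rangle+e^{\Delta q'}+o(1).$$
This tends to zero in mean, because the bound on $\mathsf C$ makes both overlaps concentrate at $q'$. Hence, under $\mathbb P_0$,
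$$\log\mathcal Z_\pm=\pm\zeta-\Delta q'/2+o_P(1),\qquad\zeta=\sum_eb_e\bar x_{j(e)}.$$
By Lindeberg's theorem, $\zeta$ is asymptotically $\mathcal N(0,\Delta q')$ given $\mathcal D$.

Since $\mathbb E_0[\mathcal Z_\pm^2|\mathcal D]\le e^\Delta$, we can change the measure. Under the true law, the same expansion holds and $y_i\zeta$ is asymptotically $\mathcal N(\Delta q',\Delta q')$. Now
$$\bar y_{s,i}=\tanh\Big(Y_{s,i}+\tfrac12\log(\mathcal Z_+/\mathcal Z_-)\Big).$$
So, given $\mathcal D$, the variable $y_i\bar y_{s,i}$ is asymptotically distributed as $\tanh(\gamma'+\sqrt{\gamma'}\,\xi)$, with $\gamma'=s+\Delta q'$.

*Closing the equation.* The full posterior of $x$ has a density with respect to $\langle\cdot\rangle$. This density is a convex combination of the two functions $\prod_e(1\pm b_ex_{j(e)})/\mathcal Z_\pm$. Its second moment under $\langle\cdot\rangle$ is $O_P(1)$, because the numerators have second moment at most $e^\Delta$ under $\mathbb P_0$ and $\log\mathcal Z_\pm=O_P(1)$. By the Cauchy–Schwarz inequality,
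$$|\bar y_{s,-i}-\bar x|^2\le\|\mathsf C\|\,O_P(1)=o_P(N).$$
Thus $q_N=|\bar y_s|^2/N$ equals $q'+o_P(1)$.

We have $\mathbb E\tanh^2(\gamma+\sqrt\gamma\,\xi)=\mathcal T(\gamma)$. So every continuous function $\omega$ satisfies
$$\mathbb E[\bar y_{s,i}^2\,\omega(q_N)]=\mathbb E[\mathcal T(s+\Delta q_N)\,\omega(q_N)]+o(1).$$
Sum over the test nodes, use $\bar y_{s,i}^2=1$ on $R$, and choose $\omega(q)=q-\rho-(1-\rho)\mathcal T(s+\Delta q)$. This gives $\mathbb E\,\omega(q_N)^2\to0$.

The function $\omega$ is convex, with $\omega(0)<0<\omega(1)$. It therefore has a unique zero $q(s)$ in $[0,1]$, which is continuous in $s$, and $q_N\to q(s)$ in probability. Finally, with $\gamma=s+\Delta q(s)$, the limiting accuracy is
$$\mathbb E\,\frac{1+|\tanh(\gamma+\sqrt\gamma\,\xi)|}2=\frac12\Big(1+\operatorname{erf}\sqrt{\gamma/2}\Big).$$
This proves Result 3.2. ∎
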